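# A Short Proof of the Consistency of Physics-Informed Kernel Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Chen and Lin showed that the physics-informed kernel gradient flow for a second-order elliptic Dirichlet problem is consistent exactly when the solution lies in the closure of the reproducing kernel Hilbert space under the PINN distance. We give a short, self-contained proof. Following the method of algorithmic stability, we compare the flow with the flow obtained by deleting one sample. The theorem then follows from two elementary ODE estimates and the triangle inequality, with no concentration inequality, covering argument, population flow or eigenfunction expansion. The argument also gives convergence in expectation and needs only noise of finite variance. It extends the admissible stopping times from $T=\Theta(N_u^\alpha)$ with $0<\alpha<1/3$ to every $T\to\infty$ with $T=o(N_u)$, where $N_u$ is the number of boundary samples.

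## 1 Introduction

Let $\mathcal L$ be a second-order elliptic operator on a bounded domain $\Omega\subset\mathbb R^d$, and consider the problem

$$\mathcal Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

with solution $u^*$. The method of physics-informed neural networks (PINNs) [11] measures a candidate $u$ by the *population loss*

$$L(u)=\int_{\partial\Omega}|u|^2+\int_\Omega|\mathcal Lu-f|^2, \tag{2}$$

where both measures are normalized to have mass one. Training has access only to random points $X_i\in\partial\Omega$, $Y_j\in\Omega$ and noisy values $f(Y_j)+\varepsilon_j$. It therefore uses the *empirical loss*

$$\hat L(u)=\frac1{N_u}\sum_{i=1}^{N_u}|u(X_i)|^2+\frac1{N_f}\sum_{j=1}^{N_f}|\mathcal Lu(Y_j)-f(Y_j)-\varepsilon_j|^2. \tag{3}$$

In the neural tangent kernel regime [7], training becomes the gradient flow $\hat u_t$ of $\hat L$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. The main theorem of Cheng, Chen and Lin [4, Theorem 3.7] determines when early stopping makes $L(\hat u_T)$ tend to zero.

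Their proof, the only earlier one we know of, compares $\hat u_t$ with the gradient flow of $L$. It has three parts, which occupy displays (30)–(126) of [4]. The first differentiates Mercer expansions term by term. The second compares the two flows through a five-term decomposition, Bernstein's inequality and an $\varepsilon$-net. The third shows that the population flow approaches the infimum of $L$, using compactness, diagonalization and an argument by contradiction. This suggests the following question.

*Question: Can consistency be deduced directly from the empirical flow, without concentration estimates or spectral theory?*

Related results for other estimators and losses also rely on concentration. Bona-Pellissier et al. [1] prove universal consistency of the ridge-regularized physics-informed estimator by operator methods, assuming bounded data. Stankewitz, Mücke and Rosasco [13] analyze gradient descent for supervised learning by concentration of gradients.

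We use algorithmic stability [2] instead. Zhang [15] proved leave-one-out bounds for regularized kernel methods. Hardt, Recht and Singer [6] derived stability of gradient methods from nonexpansiveness, and Lei and Ying [8] bounded stability on average by the training loss. The two works closest to our argument concern discrete gradient descent on one i.i.d. sample. Schliserman and Koren [12] prove a leave-one-out estimate of which our Lemma 4.2 is a weighted, continuous-time version. For non-Lipschitz losses, their passage from training loss to population loss costs a factor of $4$, which is too much for consistency under noise. Nikolakakis et al. [9] obtain an excess risk bound of the shape $1/T+T/n$. It involves the distance to an empirical minimizer, which is not controlled in the present setting.

### 1.1 Our contributions

We prove both directions of [4, Theorem 3.7] (**Theorem 3.5**), without using any lemma of [4] or any theorem on stability or generalization. The stability method is due to the authors above. Our contribution is a short form of it that suits the loss (3).

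(1) Boundary and interior samples are treated together, as independent terms of one weighted sum of squares. Two applications of the triangle inequality then compare the population and training losses, and the noise variance cancels exactly.

(2) The outcome is one explicit inequality (**Theorem 3.7**), valid whether or not $u^*\in\mathcal H$. It gives consistency under weaker assumptions, as Table 1 shows.

| | Proof in [4] | This paper |
|---|---|---|
| Flow compared with | population flow | flow with one sample deleted |
| Sampling error | Bernstein's inequality, $\varepsilon$-net | triangle inequality |
| Optimization error | compactness, diagonalization, contradiction | one convexity inequality |
| Stopping time | $\Theta(N_u^\alpha)$, $0<\alpha<1/3$ | $T\to\infty$, $T=o(N_u)$ |
| Data | bounded $f$, sub-Gaussian noise | $f\in L^2$, bounded noise variance |
| Convergence | in probability | in expectation, hence in probability |

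Table 1: The two proofs and their conclusions.

## 2 Background

### 2.1 The Elliptic Problem

As in [4], the boundary $\partial\Omega$ is smooth, and $\mathcal Lu=\sum_{p,q}\partial_p(a_{pq}\partial_qu)$ is uniformly elliptic with $a_{pq}=a_{qp}\in C^\infty(\bar\Omega)$. For $f\in L^2(\Omega)$, problem (1) has a unique solution $u^*\in H^2(\Omega)\cap H_0^1(\Omega)$ [5, Chapter 6]. The *PINN distance* on $H^2(\Omega)$ is given by

$$d_{pinn}(u,v)^2=\int_{\partial\Omega}|u-v|^2+\int_\Omega|\mathcal Lu-\mathcal Lv|^2,$$

so that $L(u)=d_{pinn}(u,u^*)^2$.

### 2.2 Reproducing Kernel Hilbert Space

Let $K$ be a symmetric positive semidefinite kernel on $\bar\Omega$. Its RKHS $\mathcal H$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathcal L_y$ for $\mathcal L$ acting on the second variable of $K$. Under Assumption 3.2 below, $\mathcal H\subset C^2(\bar\Omega)$ and

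$$u(y)=\langle K(\cdot,y),u\rangle,\qquad \mathcal Lu(y)=\langle\mathcal L_yK(\cdot,y),u\rangle\qquad(u\in\mathcal H,\ y\in\bar\Omega). \tag{4}$$

Both representing functions have norm at most a constant $\kappa=\kappa(K,\mathcal L,\Omega)$. These facts are standard (see [16] and [14, Corollary 4.36]), and Appendix A proves them directly.

### 2.3 Physics-Informed Kernel Gradient Flow

The estimator of [4, equation (13)] starts from $\hat u_0=0$ and solves

$$\frac{d}{dt}\hat u_t=-\frac2{N_u}\sum_{i=1}^{N_u}\hat u_t(X_i)K(\cdot,X_i)-\frac2{N_f}\sum_{j=1}^{N_f}\big(\mathcal L\hat u_t(Y_j)-f(Y_j)-\varepsilon_j\big)\mathcal L_yK(\cdot,Y_j). \tag{5}$$

We put all $n=N_u+N_f$ samples into one list:

$$(k_i,b_i,w_i)=\begin{cases}\big(K(\cdot,X_i),\ 0,\ 1/N_u\big),& 1\le i\le N_u,\\[2pt] \big(\mathcal L_yK(\cdot,Y_j),\ f(Y_j)+\varepsilon_j,\ 1/N_f\big),& i=N_u+j,\ 1\le j\le N_f.\end{cases}$$

The $i$-th *residual* is $r_i(u)=\langle k_i,u\rangle-b_i$. By (4), equations (3) and (5) become

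$$\hat L(u)=\sum_{i=1}^nw_i\,r_i(u)^2,\qquad \frac d{dt}\hat u_t=-2\sum_{i=1}^nw_i\,r_i(\hat u_t)\,k_i=-\nabla\hat L(\hat u_t). \tag{6}$$

This is a linear ODE in the span of $k_1,\dots,k_n$. It has a unique solution for all $t\ge0$, which lies in $\mathcal H$ and depends continuously on the pairs $(k_i,b_i)$.

## 3 Main Results

We begin with the notion of consistency and the assumptions.

**Definition 3.1.** The flow (5) is *consistent* for (1) if, for some choice of stopping times $T=T(N_u,N_f)$, we have $L(\hat u_T)\to0$ in probability as $N_u,N_f\to\infty$.

**Assumption 3.2.** For $|\beta|,|\gamma|\le2$, the derivatives $\partial_x^\beta\partial_y^\gamma K$ exist and are continuous on $\bar\Omega\times\bar\Omega$.

**Assumption 3.3.** We have $f\in L^2(\Omega)$ and $N_u\le N_f$. The variables $X_i,Y_j,\varepsilon_j$ are independent, with $X_i$ uniform on $\partial\Omega$, $Y_j$ uniform on $\Omega$, $\mathbb E\varepsilon_j=0$ and $\mathbb E\varepsilon_j^2\le\sigma^2$.

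**Definition 3.4.** The space $\bar{\mathcal H}$ is the closure of $\mathcal H$ in $(H^2(\Omega),d_{pinn})$.

### 3.1 Sufficient and necessary conditions of consistency

**Theorem 3.5. (Consistency criterion)** *Suppose that Assumptions 3.2 and 3.3 hold.*

*(1) If $u^*\in\bar{\mathcal H}$, and $T=T(N_u,N_f)$ satisfies $T\to\infty$ and $T/N_u\to0$, then*

$$\mathbb E\,L(\hat u_T)\to0\qquad\text{as }N_u,N_f\to\infty.$$

*In particular, $L(\hat u_T)\to0$ in probability for $T=\Theta(N_u^\alpha)$ with any $\alpha\in(0,1)$.*

*(2) If $u^*\notin\bar{\mathcal H}$, there is a constant $C>0$, depending only on $\Omega,\mathcal L,f$ and $K$, such that $L(\hat u_t)\ge C$ for all $t\ge0$ and all samples.*

*Remark* 3.6. This contains [4, Theorem 3.7], which treats bounded $f$, sub-Gaussian noise, strictly positive definite $K$ and $\alpha<1/3$. We have made three conventions of that paper explicit. The derivatives of $K$ are continuous up to the boundary (see its Theorem A.1 and Corollary A.5). The noise is centered and has a common tail bound (its (74) and (303)). The flow starts at zero (its (56) and (94)).

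### 3.2 Non-Asymptotic Bound

Theorem 3.5 will follow from one inequality.

**Theorem 3.7.** *Under Assumptions 3.2 and 3.3, for every $T>0$ and $v\in\mathcal H$,*

$$\mathbb E\,L(\hat u_T)\le L(v)+\frac{\|v\|^2}{2T}+M(2\delta+\delta^2),\qquad\text{where}\quad \delta=\frac{4\kappa^2T}{N_u},\quad M=\int_\Omega f^2+\sigma^2. \tag{7}$$

*Remark* 3.8. If $u^*\in\mathcal H$, the choices $v=u^*$ and $T=\sqrt{N_u}$ give $\mathbb E\,L(\hat u_T)=\mathcal O(N_u^{-1/2})$. The best rate stated in [4, Theorem 3.12] is $N_u^{-1/5}$ up to a logarithm. That bound is of a different type, since it is stated with probability $1-\mathcal O(N_u^{-1})$.

## 4 Proof of the Main Theorem

Let $\hat u_t^{\,i}$ be the solution of (6) with the $i$-th term deleted. It also starts at zero, and the remaining weights are unchanged. We need two deterministic lemmata: the flow fits the data, and no single sample has much influence on it.

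**Lemma 4.1. (Training loss)** *For every $T>0$ and $v\in\mathcal H$,*

$$\hat L(\hat u_T)\le\hat L(v)+\frac{\|v\|^2}{2T}.$$

*In particular, $\hat L(\hat u_T)\le\hat L(0)$.*

**Lemma 4.2. (Deleting one sample)** *For every $T>0$,*

$$\sum_{i=1}^nw_i\,\|\hat u_T-\hat u_T^{\,i}\|^2\le\Big(\frac{2\kappa T}{N_u}\Big)^2\hat L(0).$$

Each takes a few lines to prove; see Appendices B and C.

*Remark* 4.3. Lemma 4.1 belongs to the classical theory of convex gradient flows [3]; see [10] for its use in statistics. It holds for every comparison point $v$, so it does not matter whether $L$ attains its infimum on $\mathcal H$.

*Proof.* **(of Theorem 3.7)** Put $s^2=N_f^{-1}\sum_j\mathbb E\varepsilon_j^2\le\sigma^2$. The noise is centered and independent of the sample points, so

$$\mathbb E\,\hat L(u)=L(u)+s^2\qquad\text{for every fixed }u\in\mathcal H. \tag{8}$$

In particular, $\mathbb E\,\hat L(\hat u_T)\le\mathbb E\,\hat L(0)\le M$.

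Let $r_1',\dots,r_n'$ be the residuals of an independent copy of the whole sample. For a random vector $\xi=(\xi_i)_{i\le n}$, define the weighted $L^2$ norm $\|\xi\|_w=(\sum_iw_i\,\mathbb E\xi_i^2)^{1/2}$. Both $r_i$ and $r_i'$ are $\kappa$-Lipschitz on $\mathcal H$. By Lemma 4.2, each of the vectors

$$\big(r_i(\hat u_T)-r_i(\hat u_T^{\,i})\big)_i\qquad\text{and}\qquad\big(r_i'(\hat u_T)-r_i'(\hat u_T^{\,i})\big)_i$$

therefore has norm at most $\kappa\,(2\kappa T/N_u)\sqrt M=\frac\delta2\sqrt M$.

The flow $\hat u^{\,i}$ is independent of the $i$-th sample and of its copy. Hence $r_i(\hat u_T^{\,i})$ and $r_i'(\hat u_T^{\,i})$ have the same law, and the triangle inequality gives

$$\begin{aligned}
\big\|(r_i'(\hat u_T))_i\big\|_w&\le\big\|(r_i'(\hat u_T^{\,i}))_i\big\|_w+\tfrac\delta2\sqrt M\\
&=\big\|(r_i(\hat u_T^{\,i}))_i\big\|_w+\tfrac\delta2\sqrt M\\
&\le\big\|(r_i(\hat u_T))_i\big\|_w+\delta\sqrt M.
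\end{aligned} \tag{9}$$

Apply (8) to the copy, conditionally on the original sample. This shows that the left side of (9) has square $\mathbb E\,L(\hat u_T)+s^2$. The last norm in (9) has square $\mathbb E\,\hat L(\hat u_T)\le M$. Squaring (9), and then using Lemma 4.1 and (8), we obtain

$$\begin{aligned}
\mathbb E\,L(\hat u_T)+s^2&\le\mathbb E\,\hat L(\hat u_T)+M(2\delta+\delta^2)\\
&\le L(v)+s^2+\frac{\|v\|^2}{2T}+M(2\delta+\delta^2).
\end{aligned}$$

Cancelling $s^2$ gives (7). $\square$

*Proof.* **(of Theorem 3.5)** Let $C=\inf_{v\in\mathcal H}L(v)$, which depends only on $\Omega,\mathcal L,f$ and $K$. Since $L(v)=d_{pinn}(v,u^*)^2$, we have $C=0$ exactly when $u^*\in\bar{\mathcal H}$.

For part (1), fix $v\in\mathcal H$. As $T\to\infty$ and $\delta\to0$, inequality (7) gives $\limsup\mathbb E\,L(\hat u_T)\le L(v)$. Taking the infimum over $v$ yields $\mathbb E\,L(\hat u_T)\to0$. Markov's inequality gives convergence in probability.

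For part (2), $\hat u_t$ always lies in $\mathcal H$, so $L(\hat u_t)\ge C>0$. $\square$

## 5 Discussions and Conclusion

The consistency criterion rests on one structural fact: the samples are independent observations of uniformly bounded linear functionals on $\mathcal H$. Ellipticity serves only to define $u^*$. The proof also describes the inconsistent case, since (7) gives $\mathbb E\,L(\hat u_T)\to\inf_{\mathcal H}L$ for the same stopping times.

The extension to wide networks in [4] combines the consistency criterion with a separate approximation theorem for the neural tangent kernel. We have not revisited that theorem. We also do not claim that $T=o(N_u)$ is the largest admissible range for a given kernel.

## A Smoothness of RKHS

We verify the facts stated in Section 2.2. Put $B^2=\max_{|\beta|\le2}\sup|\partial_x^\beta\partial_y^\beta K|$.

Let $u$ be a finite linear combination of the functions $K(\cdot,x)$, so that $u\in C^2(\bar\Omega)$. Fix $z\in\Omega$ and $|\beta|\le2$. Let $\sum_pc_pu(z_p)$ be the iterated difference quotient, with small step $h$, that approximates $\partial^\beta u(z)$. The reproducing property and the Cauchy–Schwarz inequality give

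$$\Big|\sum_pc_pu(z_p)\Big|^2\le\|u\|^2\sum_{p,q}c_pc_qK(z_p,z_q)\le B^2\|u\|^2.$$

The last step holds because the double sum is an average of $\partial_x^\beta\partial_y^\beta K$, by the fundamental theorem of calculus. Letting $h\to0$, we get

$$\max_{|\beta|\le2}\ \sup_{\bar\Omega}|\partial^\beta u|\le B\|u\|. \tag{10}$$

Every $u\in\mathcal H$ is a limit, in norm and hence pointwise, of such combinations. By (10) they form a Cauchy sequence in $C^2(\bar\Omega)$. Thus $\mathcal H\subset C^2(\bar\Omega)$, and (10) holds on all of $\mathcal H$.

The coefficients $a_{pq}$ and their first derivatives are bounded. So the functionals $u\mapsto u(y)$ and $u\mapsto\mathcal Lu(y)$ have norms at most some $\kappa$ independent of $y$. The Riesz representer $g_y$ of the second satisfies

$$g_y(x)=\langle g_y,K(x,\cdot)\rangle=\mathcal L_yK(x,y),$$

which proves (4). Finally, $K(x,y)$ and $\langle g_x,g_y\rangle=\mathcal L_x\mathcal L_yK(x,y)$ are continuous. Both representers are therefore norm-continuous in $y$, so the $k_i$ are measurable. $\square$

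## B Proof of Lemma 4.1

The training loss is nonincreasing, since $\frac d{dt}\hat L(\hat u_t)=-\|\nabla\hat L(\hat u_t)\|^2$. By convexity of $\hat L$, for $0\le t\le T$,

$$\frac d{dt}\,\frac12\|\hat u_t-v\|^2=\langle\nabla\hat L(\hat u_t),v-\hat u_t\rangle\le\hat L(v)-\hat L(\hat u_t)\le\hat L(v)-\hat L(\hat u_T).$$

Integrating over $[0,T]$ and using $\hat u_0=0$ gives $-\frac12\|v\|^2\le T\big(\hat L(v)-\hat L(\hat u_T)\big)$. $\square$

## C Proof of Lemma 4.2

Fix $i$, and put $z_t=\hat u_t-\hat u_t^{\,i}$. Subtracting the two flow equations gives $z_0=0$ and

$$\frac d{dt}z_t=-Az_t-2w_i\,r_i(\hat u_t)\,k_i,\qquad\text{where}\quad A=2\sum_{l\ne i}w_l\langle k_l,\cdot\rangle k_l.$$

Since $\langle Au,u\rangle\ge0$ for all $u$, the function $t\mapsto\|e^{-tA}k_i\|^2$ has nonpositive derivative. Hence $\|e^{-tA}k_i\|\le\kappa$ for $t\ge0$. Variation of constants, the bound $w_i\le1/N_u$ and the Cauchy–Schwarz inequality yield

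$$\|z_T\|^2=\Big\|2w_i\int_0^Tr_i(\hat u_t)\,e^{-(T-t)A}k_i\,dt\Big\|^2\le\Big(\frac{2\kappa}{N_u}\Big)^2\,T\int_0^Tr_i(\hat u_t)^2\,dt.$$

Multiply by $w_i$ and sum over $i$. The integrand becomes $\hat L(\hat u_t)$, which is at most $\hat L(0)$ by Lemma 4.1. $\square$
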